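# A Short Proof of the Hardness of Seed Minimization with Cumulative Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shan, Chen, Li, Sun and Zhang introduced *seed minimization with cumulative activation (SM-CA)*: choose as few seeds as possible in an $n$-node network so that at least $\eta$ target nodes are reached with prescribed probabilities. Their main hardness theorem says that, for $\eta<n$, SM-CA has no $\frac{1}{\sqrt6}n^{\delta/2}$-approximation if densest $k$-subgraph has no $n^\delta$-approximation. We give a short, self-contained proof of a stronger statement: an $n^{1-\varepsilon}$-approximation for SM-CA would solve densest $k$-subgraph exactly. The proof consists of one conditional probability calculation and one gluing construction, and no approximation ratio has to be carried from one problem to the other.

## 1. Introduction

A customer may need to hear about a product repeatedly before buying it. Shan et al. [11] model this by calling a node *cumulatively active* when its probability of being reached by a cascade meets its threshold. They study the problem of activating $\eta$ nodes with the fewest seeds (SM-CA) and that of activating the most nodes with $k$ seeds (IM-CA).

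Their most involved theorem, which we regard as the main one, derives the hardness of SM-CA with $\eta<n$ from that of densest $k$-subgraph (D$k$S) [11, Theorem 4]. The proof turns a ratio $r$ for SM-CA into a ratio $6r^2$ for D$k$S. It locates the requirement at which the algorithm passes $k$ seeds, normalizes the seeds, and discounts those that activate themselves. It then double counts subsets of size $\lfloor k/r\rfloor$, with a separate case for small $k$.

We avoid all of these steps. Glue many copies of a network together at their source. If the source reaches the sink with probability at least $\tau$, one seed serves every copy. Otherwise each copy needs its own. Even a very poor approximation algorithm separates these cases, so binary search finds the source-to-sink probability exactly. For a suitable network, the optimum of D$k$S can be read from the digits of that number.

This argument gives three things:

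- (a) A proof of the theorem of Shan et al. that relies on no earlier hardness result.
- (b) A stronger conclusion, hardness within $n^{1-\varepsilon}$, from a weaker hypothesis, $\mathrm P\ne\mathrm{NP}$.
- (c) The same hardness for $\eta=n$, which shows that the slack in their bicriteria algorithm cannot be removed.

For completeness, we also give compact proofs of their bicriteria guarantee and their IM-CA hardness theorem. These two follow known methods.

### 1.1 Related Work

The reduction of Shan et al. draws on Hajiaghayi and Jain [5], who relate D$k$S to the problem of spanning a given number of edges with few vertices. Bhaskara et al. [2] approximate D$k$S within $O(n^{1/4+\varepsilon})$, so the conditional theorem cannot yield an exponent above $1/8$.

Valiant [12] proves that computing the probability of an $s$–$t$ connection is #P-hard. Provan and Ball [10] prove this for acyclic networks, and Chen et al. [3] transfer it to influence spread. Our Lemma 1 is a direct calculation in this tradition. Placing a bipartite graph between a source and a sink is in the spirit of [10]. Reading the coefficients of a polynomial from one large evaluation is a standard device, used in [12].

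The idea closest to ours is due to Zhang et al. [14, Theorem 4]. They combine binary search on the $s$–$t$ probability with dummy nodes to show that a quantile of the cascade size is hard to approximate for a *given* seed set. Our binary search is the same as theirs. When the algorithm chooses the seeds, it can defeat dummy nodes behind the sink by seeding the sink. We therefore copy the whole network.

The greedy analysis for $\eta=n$ follows Wolsey [13] and Goyal et al. [4]. The IM-CA reduction specializes that of [11], which adapts one of Kempe et al. [9].

*Paper organization.* Section 2 defines the problems. Section 3.1.1 contains the entire proof of the main theorem. Sections 3.1.2 and 3.2 treat the two companion results, and Section 4 concludes.

## 2. Model and Problem Definitions

A *network* is a directed graph $G=(V,E)$ on $n$ nodes with a probability on each arc. We use the independent cascade model with its coins flipped in advance [9]: each arc is *live* independently with its probability. For a seed set $S\subseteq V$, let $P_u(S)$ be the probability that $u$ is reachable from $S$ along live arcs. In particular, $P_u(S)=1$ for $u\in S$.

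An instance also specifies targets $U\subseteq V$ with thresholds $\tau_u\in(0,1]$. A target $u$ is *cumulatively active* if $P_u(S)\ge\tau_u$, and $\rho_U(S)$ counts these targets. All numbers are rationals written in binary.

**Definition 1 (SM-CA).** Given $\eta\le|U|$, call $S$ *feasible* if $\rho_U(S)\ge\eta$. Find a smallest feasible set.

**Definition 2 (IM-CA).** Given $k\le n$, maximize $\rho_U(S)$ subject to $|S|=k$.

**Definition 3 (D$k$S).** Given a simple undirected graph $H$ and an integer $k$, find a set $X$ of $k$ vertices maximizing $e(X)$, the number of edges with both ends in $X$.

An $r$-approximation runs in polynomial time and returns a feasible solution within a factor $r$ of the optimum. In a ratio, $n$ is the number of nodes of the instance being solved. Throughout, $H$ has $a$ vertices and $b$ edges.

## 3. Algorithms and Hardness Results

### 3.1 Seed minimization (SM-CA)

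#### 3.1.1 SM-CA problem with $\eta<n$

We first store the edge counts of all vertex subsets of $H$ in one probability. Put
$$y=2^{a+1},\qquad x=y^{b+1},\qquad Q=(1+x)^a\,y^b .$$
The network $D$ has a source $s$, a node for each vertex of $H$, a node for each edge of $H$, and a sink $t$. Its arcs and their probabilities are
$$s\xrightarrow{\ 1/(1+x)\ }v,\qquad v\xrightarrow{\ 1\ }e\quad(v\text{ an end of }e),\qquad e\xrightarrow{\ 1-1/y\ }t,$$
where $v$ ranges over vertices and $e$ over edges. Let $R=P_t(\{s\})$.

**Lemma 1.** $\displaystyle Q(1-R)=\sum_{X\subseteq V(H)}x^{|X|}y^{e(X)}$.

*Proof.* The set of vertex nodes that $s$ fails to reach equals $X$ with probability $x^{|X|}/(1+x)^a$. Given this event, exactly $b-e(X)$ edge nodes are reached, so $t$ is missed with probability $y^{e(X)-b}$. Sum over $X$. ∎

Next we use an approximation algorithm to compare $R$ with any threshold.

**Lemma 2.** Fix $0<\varepsilon<1$, and let $\mathcal A$ be an $n^{1-\varepsilon}$-approximation for SM-CA with $\eta<n$. Given $H$ and $\tau\in(0,1]$, one can decide in polynomial time whether $R\ge\tau$.

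*Proof.* Let $h$ be the number of nodes of $D$, and let $M=h^{\lceil1/\varepsilon\rceil}$. Take $M$ copies of $D$ that share $s$ and are otherwise disjoint. The targets are the $M$ sinks, each with threshold $\tau$, and $\eta=M<n$. Since $n\le hM\le M^{1+\varepsilon}$, we have $n^{1-\varepsilon}<M$.

If $R\ge\tau$, then $\{s\}$ is feasible, so $\mathcal A$ returns fewer than $M$ seeds. If $R<\tau$, then every copy needs a seed other than $s$, since otherwise its sink is reached with probability at most $R$. In that case $\mathcal A$ returns at least $M$ seeds. ∎

The main theorem now follows. Part (ii) is [11, Theorem 4].

**Theorem 1.**

(i) If SM-CA with $\eta<n$ has an $n^{1-\varepsilon}$-approximation for some $0<\varepsilon<1$, then D$k$S can be solved exactly in polynomial time.

(ii) For every $\delta>0$, if D$k$S has no $n^\delta$-approximation, then SM-CA with $\eta<n$ has no $\frac1{\sqrt6}n^{\delta/2}$-approximation.

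*Proof.* (i) By Lemma 1, $QR$ is an integer in $[0,Q]$, and $Q$ has $O(a^2(b+1))$ bits. Binary search with Lemma 2, using thresholds $i/Q$ for $1\le i\le Q$, therefore finds $R$ in polynomial time. This gives the integer
$$Q(1-R)=\sum_X y^{(b+1)|X|+e(X)} .$$
Write it in base $y$. There are only $2^a<y$ terms, so no carries occur. For $0\le j\le b$, the digit in position $(b+1)k+j$ is thus the number of $k$-sets with exactly $j$ edges. The largest $j$ with a nonzero digit is the optimum of D$k$S. To find an optimal set, keep deleting a vertex whose removal preserves the optimum until $k$ vertices remain.

(ii) Any $k$-set containing an edge, if there is one, is an $n^2$-approximate solution of D$k$S. The hypothesis therefore forces $\delta<2$. Apply (i) with $\varepsilon=1-\delta/2$. ∎

The rest of the paper is not needed for Theorem 1. We begin with two remarks on its scope.

**Remark 1.** Solving D$k$S decides Clique, which is NP-complete [8], so the conclusion of (i) implies $\mathrm P=\mathrm{NP}$. The exponent is optimal, since seeding every node is an $n$-approximation when $\eta\ge1$. If $\mathcal A$ is randomized with bounded error, a majority vote in each comparison gives a bounded-error exact algorithm for D$k$S.

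**Remark 2.** The theorem also holds with $U=V$, both for $\eta=n-1$ and for $\eta=n$. In Lemma 2, take $M+1$ copies, so that still $n=1+(M+1)(h-1)\le hM$. Give every node other than the sinks the threshold $1/(1+x)$. If $R\ge\tau$, then $\{s\}$ activates all nodes. If $R<\tau$, a feasible set activates at least $M$ sinks and so has at least $M$ seeds.

Theorem 1 uses thresholds with polynomially many bits. The instances in [11] are one-way bipartite networks with constant probabilities and thresholds, although the theorem stated there does not claim this restriction. For such networks, the ratio $6r^2$ can be recovered briefly by making only the edge nodes targets. The argument is the standard one relating the two subgraph problems [5], with the peeling step of [1].

**Proposition 1.** Form a network on the vertices and edges of $H$, with an arc of probability $1/2$ from each vertex to each incident edge. Let the targets be the edge nodes, with threshold $3/4$. An $r$-approximation for SM-CA on this network, for all $\eta$, gives a $6r^2$-approximation for D$k$S on $H$.

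*Proof.* Let $m^*$ be the optimum of D$k$S. The cases $k\le2$ and $m^*=0$ are trivial. Otherwise we try every $\eta\le b$ and keep the best result, so it suffices to consider $\eta=m^*$.

An edge node is cumulatively active exactly when it is a seed or both its ends are. Hence the algorithm returns at most $rk$ seeds. Replacing edge seeds by their ends gives a vertex set $W$ with $|W|\le2rk$ and $e(W)\ge m^*$.

If $|W|\le k$, pad $W$ to size $k$. Otherwise repeatedly delete a vertex of minimum degree in $H[W]$ until $k$ remain. A deletion removes at most a $2/|W|$ fraction of the edges, so $e(W)/\binom{|W|}{2}$ never decreases. At least $m^*k(k-1)/(2rk)^2\ge m^*/(6r^2)$ edges remain. ∎

This network, like that of [11], has $a+b$ nodes, which may be quadratic in $a$. The ratio transfer therefore gives the exponent $\delta/2$ in terms of $a$, and directly guarantees only $\delta/4$ in terms of the network's own node count. Theorem 1 has no such loss.

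#### 3.1.2 SM-CA problem with $\eta=n$

By Remark 2, a logarithmic ratio for $\eta=n$ requires some slack in feasibility unless $\mathrm P=\mathrm{NP}$. Following [11], put
$$T=\sum_u\tau_u,\qquad f(S)=\sum_u\min\{P_u(S),\tau_u\}.$$
The estimate $\hat f(S)$ replaces each $P_u(S)$ by its frequency in $L$ fresh simulations, and is computed once for each set examined. The greedy algorithm starts from $S=\emptyset$. While $\hat f(S)<T-\varepsilon$, it adds a node $v\notin S$ maximizing $\hat f(S+v)$. For $\varepsilon\ge T$ it returns the empty set. For smaller $\varepsilon$, the following implies [11, Theorem 3].

**Theorem 2.** Let $0<\varepsilon<T$, $\gamma=\varepsilon/(4n)$ and $L\ge n^2\ln(2n^4)/(2\gamma^2)$. Let $k$ be the optimum of SM-CA with $\eta=n$. With probability at least $1-1/n$, the greedy output satisfies $f(S)\ge T-\varepsilon-\gamma$ and $|S|\le k(1+\ln(T/\varepsilon))$.

*Proof.* At most $n^3$ frequencies are computed. By Hoeffding's inequality [7], each errs by more than $\gamma/n$ with probability at most $2\exp(-2L\gamma^2/n^2)\le n^{-4}$. So with probability at least $1-1/n$, every estimate of $f$ is within $\gamma$. Assume this holds. The stopping rule then gives the bound on $f(S)$.

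Let $O$ be an optimal seed set. For any $S$ and any $u$ with $P_u(S)<\tau_u$, the union bound gives
$$\tau_u-P_u(S)\le P_u(S\cup O)-P_u(S)\le\sum_{v\in O}\bigl(P_u(S+v)-P_u(S)\bigr).$$
The outer inequality survives capping each summand at $\tau_u-P_u(S)$. The capped summand is the contribution of $u$ to $f(S+v)-f(S)$. Summing over $u$ shows that some node increases $f$ by at least $(T-f(S))/k$.

Let $d_i$ be the value of $T-\hat f(S)$ after $i$ steps. Then $d_0=T$ and $d_{i+1}\le(1-1/k)d_i+2\gamma$, so
$$d_i\le T(1-1/k)^i+\varepsilon/2 .$$
Take $i=\lfloor k(1+\ln(T/\varepsilon))\rfloor>k\ln(T/\varepsilon)+k-1$. For $k=1$ the first term vanishes. For $k\ge2$ it is at most $\varepsilon(1-1/k)^{k-1}\le\varepsilon/2$. The algorithm therefore stops within $i$ steps. ∎

### 3.2 Influence maximization (IM-CA)

The last result is [11, Theorem 5]. We use their construction with only the sinks as targets.

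**Theorem 3.** For every $0<\varepsilon<1$, approximating IM-CA within $N^{1-\varepsilon}$ on inputs of size $N$ is NP-hard.

*Proof.* Let $(H,k)$, with $k<a$ and $b\ge1$, be an instance of the NP-complete Vertex Cover problem [8]. Join each vertex to its incident edges by arcs of probability $1$. Add $M$ sinks, each receiving an arc of probability $1/2$ from every edge node. The sinks are the targets, with threshold $1-2^{-b}$, and the budget is $k$.

A vertex cover of size $k$ activates all $M$ sinks. Conversely, suppose $k$ seeds activate more than $k$ sinks. Some active sink is not a seed, so every edge node is a seed or has a seeded end. Discarding sink seeds and replacing each edge seed by one of its ends gives a vertex cover of size at most $k$.

Since $N\le a^{O(1)}M\log M$, choosing $M=a^c$ for a large constant $c=c(\varepsilon)$ gives $M/N^{1-\varepsilon}>k$. An approximate solution then activates more than $k$ sinks exactly when the cover exists. This is easy to check, because the set of reached edge nodes is deterministic. ∎

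## 4. Conclusion and Future Work

The hardness of SM-CA follows from the exact comparison $P_u(S)\ge\tau_u$ in its definition. Copying a network turns one such comparison into a gap between one seed and $n^{1-\varepsilon}$ seeds.

Exactness is essential to this argument, since connection probabilities can be estimated efficiently, even with small relative error [6]. If an algorithm may miss each threshold by a constant smaller than $1/4$, Theorem 1 no longer applies, while Proposition 1 is unaffected. We do not know whether that relaxed problem is NP-hard to approximate within a polynomial factor.
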